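# Clausal Abstraction for Arbitrary DQBF Prefixes and the Exact Reach of Fork Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clausal abstraction for dependency quantified Boolean formulas (DQBF) rests on the Fork Resolution proof system. That system is known to be complete when any two dependency sets are nested or disjoint, and incomplete in general. We determine the exact boundary. Fork Resolution refutes all false formulas over a family of dependency sets, with any number of existential variables per set, if and only if the family is β-acyclic. More generally, Strong Fork Extension with guards over a set $Z$ of universal variables suffices if and only if $Z$ meets every β-cycle. We give a clausal abstraction algorithm that decides every DQBF using any such $Z$. We also prove that it is undecidable whether a given false DQBF has a Fork Resolution refutation, even with eight universal variables and six fixed dependency sets. The refutable formulas in this construction have polynomial-size Strong Fork Resolution refutations, while no computable function bounds their shortest Fork Resolution refutations.

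## 1 Introduction

Many synthesis problems ask for components that jointly meet a specification although each sees only some of the inputs. Dependency quantified Boolean formulas (DQBF) state such problems directly: every existential variable carries the set of universal variables that it may read.

Tentrup and Rabe [16] carried clausal abstraction [10, 13] over from QBF to DQBF. Their algorithm splits conflict clauses whose variables have incomparable dependencies, using the Fork Extension rule [12]. Its correctness theorem relies on such a split being available. They guarantee this for *multi-linear* formulas, in which any two dependency sets are nested or disjoint. This fragment is NExpTime-complete and can serve as a normal form, but it excludes even the two sets $\{x_0,x_1\}$ and $\{x_1,x_2\}$. They also give a formula that Fork Resolution cannot refute. To restore completeness they propose Strong Fork Extension, which may guard a split by arbitrary universal literals.

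This leaves two questions. First, which dependency sets need the stronger rule, and on which variables? Second, for dependency sets that need it, can we recognize the individual formulas on which the plain rule still succeeds?

In this paper, we answer both. We present a clausal abstraction algorithm for all DQBF whose guards use only a given set $Z$ of variables that meets every β-cycle of the dependency sets. We then show that this condition cannot be weakened: if $Z$ misses a β-cycle, some false formula with the same dependency sets has no refutation with guards over $Z$. Both completeness results of [16] are special cases of the resulting equivalence.

The answer to the second question is negative. Refutability in Fork Resolution is undecidable, although the truth of a DQBF is decidable. Our tool for both negative results is a semantics for which Fork Resolution is sound and complete.

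## 2 Preliminaries

A DQBF $\Phi$ has the form $\forall \mathcal X.\,\exists y_1(H_1)\dots\exists y_m(H_m).\,\varphi$, where $H_i\subseteq\mathcal X$ and the *matrix* $\varphi$ is a set of non-tautological clauses. It is true if there are *Skolem functions*, one for each $y_i$ and reading only $H_i$, that satisfy $\varphi$ under every assignment of $\mathcal X$. We say that $\Phi$ is *over* $\mathcal H\subseteq 2^{\mathcal X}$ if every $H_i$ belongs to $\mathcal H$. An existential ranging over a finite set abbreviates a vector of Boolean existentials with a surjective decoding.

We put $\mathit{dep}(y_i)=H_i$ and $\mathit{dep}(x)=\{x\}$ for $x\in\mathcal X$. This extends to literals, and to clauses by taking unions. The *peaks* of a clause are the maximal dependency sets of its existential literals. A clause is *reduced* if each of its universal variables lies in a peak. It contains an *information fork* if it has several peaks.

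**Proof rules.** We use three rules.

- *Resolution* derives $C\lor C'$ from $C\lor v$ and $C'\lor\bar v$.
- *Universal reduction* derives $C$ from $C\lor l$ if $l$ is a universal literal whose variable is not in $\mathit{dep}(C)$.
- *Strong Fork Extension* takes a clause $C_1\lor C_2$ and any non-tautological clause $G$ of universal literals, the *guard*. For a fresh existential $z$ it derives

$$G\lor C_1\lor z\quad\text{and}\quad G\lor C_2\lor\bar z,\qquad \mathit{dep}(z)=(\mathit{dep}(C_1)\cap \mathit{dep}(C_2))\setminus \mathit{dep}(G).$$

These rules are sound [16]. For $Z\subseteq\mathcal X$, let $\mathrm{FR}_Z$ be the system in which guards contain only variables of $Z$. Thus $\mathrm{FR}_\emptyset$ is Fork Resolution and $\mathrm{FR}_{\mathcal X}$ is Strong Fork Resolution.

Fork Resolution is often used with side conditions. We call a derivation *strict* if all pivots are existential, no clause is tautological, and $\mathit{dep}(C_1)$ and $\mathit{dep}(C_2)$ are incomparable in every split. Our negative results do not assume strictness.

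**Acyclicity.** A *β-cycle* of $\mathcal H$ consists of $k\ge3$ distinct universals $x_0,\dots,x_{k-1}$ and sets $H_0,\dots,H_{k-1}\in\mathcal H$ with

$$H_i\cap\{x_0,\dots,x_{k-1}\}=\{x_i,x_{i+1}\}\qquad(\text{indices modulo }k).$$

A family without β-cycles is *β-acyclic* [8]. Examples are the multi-linear families and all families of intervals in a linear order. We call $Z$ a *feedback set* for $\mathcal H$ if it contains one of the variables $x_i$ of every β-cycle.

A *nest point* of $V\subseteq\mathcal X$ is an $x\in V$ such that $\{H\cap V\mid x\in H\in\mathcal H\}$ is a chain under inclusion.

**Proposition 1 (Brouwer and Kolen [6]).** *If $V\neq\emptyset$ and no β-cycle has all its variables in $V$, then $V$ has a nest point.*

This gives a feedback set in polynomial time. Start with $V=\mathcal X$, delete nest points as long as possible, and move an arbitrary variable from $V$ to $Z$ whenever there is none. The first variable of a β-cycle to leave $V$ is not a nest point, so it enters $Z$. On β-acyclic families we obtain $Z=\emptyset$.

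## 3 Clausal Abstraction for Arbitrary Prefixes

Throughout this section, $\Phi$ is a DQBF over $\mathcal H$ and $Z$ is a feedback set for $\mathcal H$. The algorithm maintains partial Skolem functions and looks for a universal assignment on which they are undefined. It then either extends one of them or learns clauses with smaller dependency sets. The input may contain information forks.

**Example 1.** Our running example is

$$\forall x_0,x_1,x_2.\ \exists y_0(x_0,x_1).\ \exists y_1(x_1,x_2).\ \exists y_2(x_2,x_0).$$
$$(y_0\lor y_1\lor y_2)(x_1\lor\bar y_0)(x_2\lor\bar y_1)(x_0\lor\bar y_2).$$

Its dependency sets form a β-cycle, and we take $Z=\{x_0\}$.

### 3.1 Nodes and Abstractions

We first reduce all clauses. The *node* $H\subseteq\mathcal X$ owns the set $Y_H$ of current existentials with dependency set $H$ and the set $\varphi_H$ of current clauses $C$ with $\mathit{dep}(C)=H$. Only nodes that own a variable or a clause are stored.

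For $C\in\varphi_H$, let $C^=$ consist of its literals over $Y_H$, and let $C^<$ be the rest. Every existential in $C^<$ has a dependency set strictly contained in $H$. The *abstraction* of the node is

$$\theta_H=\bigwedge_{C\in\varphi_H}(s_C\lor C^=),$$

where the satisfaction variable $s_C$ stands for $C^<$.

### 3.2 Consistency

Each node keeps a list $E_H$ of assignments of $Y_H$, initially empty. The procedure $\mathrm{Evaluate}(\alpha)$ takes an assignment $\alpha$ of $\mathcal X$, sets $\gamma=\alpha$, and visits the stored nodes in order of size. At node $H$ it extends $\gamma$ by the first entry of $E_H$ that, together with $\gamma$, satisfies $\varphi_H$. If there is no such entry, it *fails at $H$*.

The choice at $H$ reads only variables whose dependency sets lie in $H$. Spurious dependencies therefore cannot arise, and entries never have to be discarded. Evaluate is a circuit of size polynomial in the stored data, so one SAT call finds an $\alpha$ on which it fails, if there is one.

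### 3.3 Refinement

Call $M\subseteq\mathcal X$ *admissible* if $M\setminus Z=I\setminus Z$ for an intersection $I$ of one or more members of $\mathcal H$. The following lemma removes information forks. The resulting clauses need to imply the original clause only under the current universal assignment.

**Lemma 1.** *Let $R$ be a nonempty reduced clause with admissible peaks $M_1,\dots,M_r$, and let $\alpha$ be an assignment of $\mathcal X$. In polynomial time we can derive from $R$ in $\mathrm{FR}_Z$ clauses $R_1,\dots,R_r$ such that*

1. *$\mathit{dep}(R_i)=M_i$ for every $i$,*
2. *every new variable has an admissible dependency set contained in some $M_i$, and*
3. *every extension of $\alpha$ that satisfies $R_1,\dots,R_r$ satisfies $R$.*

We write $\mathrm{Split}(R,\alpha)$ for these clauses. The complete algorithm is as follows.

```
 1  procedure Solve(Φ, Z)
 2    reduce all clauses and build the nodes
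 3    while Evaluate fails on some α do
 4      H, γ ← the failing node and the assignment built so far
 5      U ← { C ∈ φ_H | γ falsifies C^< }
 6      match sat(θ_H, assuming ¬s_C for all C ∈ U)
 7        Sat(η) ⇒ append the restriction of η to Y_H to E_H
 8        Unsat  ⇒ R ← the reduced conflict clause
 9                 if R is empty then return unsat
10                 add Split(R, α) and its new variables to their nodes
11    return sat
```

In line 8, the clauses $C^=$ with $C\in U$ have a resolution refutation. Repeating its steps on the full clauses yields a subclause of $\bigvee_{C\in U}C^<$, and $R$ is its universal reduction. When a node receives a new variable in line 10, its existing entries assign $0$ to that variable.

### 3.4 Example

In Example 1, suppose that the first three rounds add the entries $y_0=0$, $y_1=0$ and $y_2=0$. On the all-zero assignment, Evaluate now fails at $\{x_0,x_1,x_2\}$ with conflict clause $(y_0\lor y_1\lor y_2)$. A split with guard $(x_0)$, followed by an unguarded split, introduces $z_1(x_1)$ and $z_2(x_2)$ and gives

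$$(x_0\lor y_0\lor z_1)(x_0\lor y_2\lor z_2)(y_1\lor\bar z_1\lor\bar z_2).$$

Conflicts at the three nodes of size two can then produce $(x_1\lor z_1)$, $(z_2)$ and $(x_2\lor\bar z_1\lor\bar z_2)$. The last clause is split by a variable $z_3(\emptyset)$. Further conflicts give $(z_3)$, $(\bar z_3)$ and the empty clause.

### 3.5 Correctness

The clauses of a node change only through conflicts at strictly larger nodes. While they stay fixed, no failure at that node can repeat. This is the basis of the following theorem, which Appendix A proves together with Lemma 1.

**Theorem 1.** *Let $\Phi$ be a DQBF over $\mathcal H$ and let $Z$ be a feedback set for $\mathcal H$. Then $\mathrm{Solve}(\Phi,Z)$ terminates, and it returns sat if and only if $\Phi$ is true. The run yields Skolem functions if $\Phi$ is true and an $\mathrm{FR}_Z$ refutation otherwise.*

## 4 Limits of the Underlying Proof System

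We now show that the hypothesis on $Z$ is necessary for every algorithm whose refutations lie in $\mathrm{FR}_Z$. The constructions and proofs are in Appendix B.

### 4.1 Fork Models

A *frame* consists of a set of *labels* and a nonempty set $W$ of *worlds*. Each label $\lambda$ has a set $\mathit{dep}(\lambda)\subseteq\mathcal X$, and each world gives a value to every label. The universals are Boolean labels, with $\mathit{dep}(x)=\{x\}$. Other labels may have arbitrary ranges. We write $w\equiv_D w'$ if $w$ and $w'$ agree on all labels $\lambda$ with $\mathit{dep}(\lambda)\subseteq D$. A frame must have the following property for all $D,D'\subseteq\mathcal X$.

> **Amalgamation.** Let $w\equiv_{D\cap D'}w'$, and let $\alpha$ be an assignment of $\mathcal X$ that agrees with $w$ on $D$ and with $w'$ on $D'$. Then some world $u$ extends $\alpha$ and satisfies $u\equiv_D w$ and $u\equiv_{D'}w'$.

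A *fork model* of $\Phi$ is a frame together with a function $y\colon W\to\{0,1\}$ for each existential $y$, invariant under $\equiv_{\mathit{dep}(y)}$, such that every world satisfies $\varphi$. In contrast to Skolem functions, a fork model may offer many worlds for one universal assignment.

**Theorem 2.** *For every DQBF $\Phi$, the following are equivalent.*

1. *$\Phi$ has a strict Fork Resolution refutation.*
2. *$\Phi$ has a Fork Resolution refutation.*
3. *$\Phi$ has no fork model.*

Call $w'$ an *$x$-flip* of $w$ if $w'\equiv_{\mathcal X\setminus\{x\}}w$ and $w'(x)\ne w(x)$. Amalgamation with $D=D'=\mathcal X\setminus\{x\}$ shows that flips always exist. With $D=\mathcal X\setminus\{x'\}$ and $D'=\mathcal X\setminus\{x\}$ it gives the following.

> **Square property.** If $x\ne x'$, $w_1$ is an $x$-flip of $w$, and $w_2$ is an $x'$-flip of $w$, then some world is both an $x'$-flip of $w_1$ and an $x$-flip of $w_2$.

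### 4.2 Incompleteness on Every Cycle

A cycle in every clause does not by itself prevent a refutation.

**Example 2.** Take existentials $y_i(x_i,x_{i+1})$, with indices modulo 4, and the constraint $y_0\oplus y_1\oplus y_2\oplus y_3=x_0x_1x_2x_3$. This is the analogue for length four of the counterexample in [16]. In a fork model, take a world with $x_0=x_2=1$ and complete a square by flipping $x_1$ and $x_3$. Over these four worlds, each $y_i$ sums to $0$ modulo 2, while the right-hand side sums to $1$. So there is no fork model, and Fork Resolution refutes the formula.

We therefore use an ordering principle in place of parity. It demands that every value taken by the Skolem functions be dominated by another such value. Skolem functions take too few values to meet this demand, whereas amalgamation can always supply a new one.

**Theorem 3.** *Let $\mathcal H\subseteq2^{\mathcal X}$ and $Z\subseteq\mathcal X$. Then $\mathrm{FR}_Z$ refutes every false DQBF over $\mathcal H$ if and only if $Z$ is a feedback set for $\mathcal H$. In particular, Fork Resolution is complete for the DQBF over $\mathcal H$ if and only if $\mathcal H$ is β-acyclic.*

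### 4.3 Undecidability

The square property lets a fork model unfold a finite torus into an infinite grid. We use this to encode the domino problem.

**Theorem 4.** *There is a family $\mathcal H_0$ of six dependency sets on eight universals for which the following hold.*

1. *The set of DQBF over $\mathcal H_0$ that have a Fork Resolution refutation is $\Sigma^0_1$-complete. Refutability remains undecidable for false formulas.*
2. *There is a set of DQBF over $\mathcal H_0$, all refutable in Fork Resolution, that have polynomial-size Strong Fork Resolution refutations, while no computable function of the formula size bounds their shortest Fork Resolution refutations.*

## 5 Related Work

Q-resolution is incomplete for DQBF [2], whereas expansion calculi are complete [4]. Rabe [12] introduced Fork Resolution. Scholl et al. [15] showed that it is incomplete in general and complete when any two dependency sets are equal or disjoint.

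The closest work is that of Tentrup and Rabe [16]. Besides the results recalled in the introduction, they describe how to split a clause that has no *dependency cycle*, a notion closely related to β-cycles. Lemma 1 develops this split and their guarded rule, and our abstractions are adapted from theirs. There are three main differences. (1) Our algorithm handles every prefix and confines guards to a feedback set. (2) We prove incompleteness for every family with a β-cycle, even when splits have no side condition. (3) We characterize the individual formulas that are refutable and show that they form an undecidable set.

Testing candidate Skolem functions by a SAT call is also the approach of Pedant [14]. Böhm and Beyersdorff [5] analyze the proof complexity of clausal abstraction for QBF. Chew and Peitl [7] show that independent extension variables p-simulate both Fork Resolution and expansion. Our interpretation of fork variables in Lemma 3 and our simulation in Lemma 7 follow ideas used there. The formulas of Theorem 4 have short expansion proofs, so Fork Resolution does not simulate their system even on the formulas that it can refute.

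Frames are modeled on the structures with commuting equivalence relations studied in algebraic and modal logic. Undecidability is known there for richer languages [9, 11], in part by tiling arguments. Those languages can assert that a world with a given property exists, which a DQBF matrix cannot do directly. The digraphs of Lemma 4 were shown to exist by Anbalagan et al. [1].

## 6 Conclusions

We extended clausal abstraction to arbitrary DQBF prefixes and determined exactly which sets of guard variables suffice. Whether Fork Resolution is complete for a family of dependency sets can be tested in polynomial time, while whether it refutes a single formula is undecidable. We have not implemented the algorithm and make no claim about its running time.

## A Correctness

We first find a peak that can be split off, then prove Lemma 1, and finally prove Theorem 1.

**Lemma 2.** *If $M_1,\dots,M_r$ are admissible and $r\ge2$, there are $i\neq j$ such that $(M_i\cap M_h)\setminus Z\subseteq M_j$ for all $h\ne i$.*

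*Proof.* We show by induction on $V\subseteq\mathcal X\setminus Z$ that there are $i\ne j$ with $M_i\cap M_h\cap V\subseteq M_j$ for all $h\neq i$. The case $V=\emptyset$ is trivial. Otherwise $V$ has a nest point $x$ by Proposition 1.

If $x\in M_h$, then $M_h\cap V$ is an intersection of members of the chain $\{H\cap V\mid x\in H\in\mathcal H\}$, so it belongs to that chain. Hence, if $x$ lies in two of the sets, we can call them $M_i$ and $M_j$ so that $M_i\cap V\subseteq M_j$, and we are done. If $x$ lies in at most one of them, the pair obtained for $V\setminus\{x\}$ also works for $V$. ∎

*Proof of Lemma 1.* We use induction on $r$. For $r=1$ take $R_1=R$. For $r\ge2$, number the peaks so that Lemma 2 holds with $i=r$, and let $N=M_1\cup\dots\cup M_{r-1}$. Put

$$C_1=\{l\in R\mid \mathit{dep}(l)\subseteq M_r\},\qquad C_2=R\setminus C_1.$$

Since $R$ is reduced, the dependency set of each literal lies in a peak. Hence $\mathit{dep}(C_1)=M_r$ and $\mathit{dep}(C_2)=N$.

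Split with the guard $G$ that contains, for each variable of $Z\cap M_r\cap N$, the literal falsified by $\alpha$. The new variable has the admissible dependency set

$$\mathit{dep}(z)=(M_r\cap N)\setminus Z=(M_r\cap M_j)\setminus Z.$$

The clause $R_r=G\lor C_1\lor z$ has dependency set $M_r$. The clause $R'=G\lor C_2\lor\bar z$ is reduced and has peaks $M_1,\dots,M_{r-1}$, because $\mathit{dep}(G)\subseteq N$ and $\mathit{dep}(z)\subseteq M_j$. An extension of $\alpha$ falsifies $G$, so if it satisfies $R_r$ and $R'$, it satisfies $R$. Now apply the induction hypothesis to $R'$. In each step the pair $i,j$ can be found by trying all pairs. ∎

*Proof of Theorem 1.* By Lemma 1, the dependency sets of all existentials remain admissible, so line 10 can always be executed. Every stored clause and every conflict clause is derived in $\mathrm{FR}_Z$. The answer unsat therefore comes with a refutation.

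If the answer is sat, Evaluate succeeds on every $\alpha$ and satisfies all stored clauses. By induction on $|H|$, the entry chosen at $H$ is a function of $\alpha|_H$. Thus Evaluate computes Skolem functions for $\Phi$.

Suppose that a run is infinite. Choose $H$ maximal under inclusion among the nodes selected infinitely often in line 4. The peaks of a conflict clause at a node $H'$ are proper subsets of $H'$. By Lemma 1, a round at $H'$ therefore adds clauses and variables only to nodes strictly below $H'$. So $Y_H$ and $\varphi_H$ are eventually constant. After that point, two rounds at $H$ have the same pair $(\alpha,U)$. Let $\gamma$ be the assignment in the later round.

- Suppose the earlier round added an entry. That entry satisfies $C^=$ for $C\in U$, and $\gamma$ satisfies $C^<$ for $C\in\varphi_H\setminus U$. So Evaluate does not fail at $H$ in the later round.
- Suppose the earlier round added $\mathrm{Split}(R,\alpha)$. These clauses belong to nodes that Evaluate has passed before reaching $H$, so $\gamma$ satisfies them. As $\gamma$ extends $\alpha$, it satisfies $R$. But $R$ is a subclause of $\bigvee_{C\in U}C^<$, which $\gamma$ falsifies.

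Both cases are contradictory, so the run is finite. ∎

## B Underlying Proof System

### B.1 Soundness and Completeness for Fork Models

A fork model is *$Z$-free* if $\mathit{dep}(\lambda)\cap Z=\emptyset$ for all labels $\lambda\notin\mathcal X$. In such a model, overwriting variables of $Z$ in a world gives another world, by amalgamation with $D=D'=\mathcal X\setminus Z$. Every fork model is $\emptyset$-free.

**Lemma 3.** *A DQBF with a $Z$-free fork model has no $\mathrm{FR}_Z$ refutation.*

*Proof.* We keep the frame fixed and interpret each new variable so that all derived clauses hold in all worlds. Since $W\neq\emptyset$, the empty clause is then not derivable.

Resolution is immediate. For universal reduction, suppose that $w$ falsifies $C$ and that the variable $x$ of $l$ is not in $\mathit{dep}(C)$. Then $w$ or an $x$-flip of $w$ falsifies $C\lor l$.

For a split of $C_1\lor C_2$, let $D=\mathit{dep}(C_1)$ and $D'=\mathit{dep}(C_2)$. Put $z_0(w)=1$ if and only if some $w'\equiv_{D\cap D'}w$ falsifies $C_1$. Then $z_0$ is invariant under $\equiv_{D\cap D'}$, and $C_1\lor z_0$ holds everywhere. Suppose that $z_0(w)=1$, witnessed by $w'$, and that $w$ falsifies $C_2$. An amalgam of $w'$ on $D$ and $w$ on $D'$ would falsify $C_1\lor C_2$. So $C_2\lor\bar z_0$ also holds everywhere.

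Let $w^G$ be $w$ with the variables of $G$ overwritten so as to falsify $G$, and put $z(w)=z_0(w^G)$. Since the model is $Z$-free, $w\equiv_{\mathit{dep}(z)}w'$ implies $w^G\equiv_{D\cap D'}(w')^G$. So $z$ has the required invariance. Every world either satisfies $G$ or has $z(w)=z_0(w)$, and hence satisfies both new clauses. ∎

*Proof of Theorem 2.* Clearly (1) implies (2), and (2) implies (3) by Lemma 3. Assume that $\Phi$ has no strict refutation. We construct a fork model.

Let $\Gamma$ be the closure of $\varphi$ under strict rule applications, where each possible split is performed once with its own fresh variable. The set $\Gamma$ is countable. Each member has a finite strict derivation, so $\Gamma$ does not contain the empty clause. Take the variables of $\Phi$ and $\Gamma$ as labels, and the assignments satisfying $\Gamma$ as worlds. A partial assignment *falsifies* a clause if it makes all its literals false.

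*Claim. A partial assignment that assigns all of $\mathcal X$ and falsifies no clause of $\Gamma$ extends to a world.*

Assign the remaining existentials one at a time. If both values of $y$ falsified a clause, these clauses would have the forms $C\lor y$ and $C'\lor\bar y$, with $C\lor C'$ already falsified. This resolvent is then non-tautological and belongs to $\Gamma$, a contradiction. Since clauses are finite, the limit assignment satisfies $\Gamma$. This proves the claim.

No clause of $\Gamma$ is purely universal, as it would reduce to the empty clause. The claim therefore shows that worlds exist.

For amalgamation, let $w,w',D,D',\alpha$ be given. Extend $\alpha$ to $\gamma$ by copying from $w$ the variables with dependency set in $D$, and from $w'$ those with dependency set in $D'$. This is consistent because $w\equiv_{D\cap D'}w'$. By the claim, it suffices to show that $\gamma$ falsifies no $C\in\Gamma$.

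Suppose it does. We may take $C$ reduced, and then the dependency set of each literal lies in $D$ or in $D'$. Partition $C$ into $C_1$ and $C_2$ with $\mathit{dep}(C_1)\subseteq D$ and $\mathit{dep}(C_2)\subseteq D'$. If these two dependency sets are comparable, then $\mathit{dep}(C)$ lies in $D$ or in $D'$, so $w$ or $w'$ falsifies $C$. This is impossible.

Otherwise $\Gamma$ contains $C_1\lor z$ and $C_2\lor\bar z$ with $\mathit{dep}(z)\subseteq D\cap D'$. Since $w$ falsifies $C_1$ and $w'$ falsifies $C_2$, we get $w(z)=1$ and $w'(z)=0$. This contradicts $w\equiv_{D\cap D'}w'$. ∎

### B.2 Incompleteness Formulas

We need the following digraphs [1], for which we include a direct construction.

**Lemma 4.** *For all $g,N\ge1$ there is a finite nonempty digraph $(T,\to)$ with no closed walk of length $1,\dots,g$ such that, for every $S\subseteq T$ with $|S|\le N$, some $t$ satisfies $t\to s$ for all $s\in S$.*

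*Proof.* Fix a set $\Omega$ of size $1+N+\dots+N^g$. A vertex is a tuple $(A_0,\dots,A_g)$ of subsets of $\Omega$ with $|A_0|=1$, and with $|A_j|\le N^j$ and $A_0\cap A_j=\emptyset$ for $j\ge1$. Put $t\to s$ if $A_j(s)\subseteq A_{j+1}(t)$ for all $j<g$.

A closed walk of length $1\le\ell\le g$ through $t$ would give $A_0(t)\subseteq A_\ell(t)$, which is excluded. Given $S$, put $A_{j+1}(t)=\bigcup_{s\in S}A_j(s)$ for $j<g$. These sets leave an element of $\Omega$ unused, which we take for $A_0(t)$. ∎

Fix a β-cycle $x_0,\dots,x_{k-1}$, $H_0,\dots,H_{k-1}$ of $\mathcal H$ with no $x_i$ in $Z$. Take $T$ from Lemma 4 with $g=4k$ and $N=k^{2k}$. For each $i$, the formula $\Psi$ has existentials $t_i\in T$ and $p_i\in\{0,1\}^k$, both with dependency set $H_i$. Its matrix is a CNF, without auxiliary variables, for

$$\bigwedge_i\Big[\Big(\bigwedge_{l\notin\{i,i+1\}}p_i(l)=x_l\Big)\ \Rightarrow\ \bigvee_j\,(t_j\to t_i)\Big].$$

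**Lemma 5.** *$\Psi$ is false and has a $Z$-free fork model.*

*Proof.* **Falsity.** Suppose there are Skolem functions, and fix all universals other than $x_0,\dots,x_{k-1}$. Then $t_i$ and $p_i$ are functions of $x_i$ and $x_{i+1}$ alone. So the set $S$ of all values taken by $t_0,\dots,t_{k-1}$ has at most $4k$ elements.

Consider a value $t_i(b,b')$. Set $x_i=b$ and $x_{i+1}=b'$, and set the other $x_l$ as prescribed by $p_i(b,b')$. The matrix then provides an edge from an element of $S$ to $t_i(b,b')$. Thus every element of $S$ has an in-neighbor in $S$. This gives a closed walk of length at most $4k$, a contradiction.

**The model.** An *arc* is a pair $(i,j)$ of distinct indices, viewed as the path $i,i+1,\dots,j$ modulo $k$. Its length is between $1$ and $k-1$. Besides the universals, we use one label $O_{ij}$ for each arc, with dependency set $\{x_i,x_j\}$. Its value is a subset of $T\times\{0,1\}^k$. Informally, $(t,p)\in O_{ij}$ promises that if the interior of the arc matches $p$, then some $t_h$ along the arc satisfies $t_h\to t$.

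The worlds are all valuations of the labels that satisfy the following conditions.

- **(a)** If $(i,j)$ has length $\ell$, then $|O_{ij}|\le k^{2(k-1-\ell)}$. Each $O_{i+1,i}$ has exactly one element, which we take as the value of $(t_i,p_i)$.
- **(b)** If $(t,p)\in O_{ij}$, and $l$ is an interior point of $(i,j)$ with $p(l)=x_l$, then $(t,p)\in O_{il}\cup O_{lj}$.
- **(c)** If $(t,p)\in O_{i,i+1}$, then $t_i\to t$.

Worlds exist: choose the $t_i$ arbitrarily, let each $p_i$ be the bitwise complement of $(x_0,\dots,x_{k-1})$, and give all arcs of length less than $k-1$ the empty label. The values $t_i$ and $p_i$ are invariant under $\equiv_{H_i}$, and no $O_{ij}$ depends on $Z$.

Every world satisfies the matrix. Indeed, if $p_i(l)=x_l$ for all $l\notin\{i,i+1\}$, then repeated use of (b), starting from the arc $(i+1,i)$, places $(t_i,p_i)$ in some $O_{j,j+1}$. Condition (c) then gives $t_j\to t_i$.

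**Amalgamation.** Let $w,w',D,D',\alpha$ be given. Put $F=\{i\mid x_i\in D\}$ and $F'=\{i\mid x_i\in D'\}$, and assign the universals according to $\alpha$. Call an arc *old* if both its ends lie in $F$ or both lie in $F'$, and *new* otherwise. Copy the labels of old arcs from $w$ or $w'$, respectively. The two worlds agree where both cases apply.

For $o=(t,p)$, an *$o$-gap* of $(i,j)$ is a sequence $i=l_0,l_1,\dots,l_s=j$ of distinct points, in order along the arc, such that

- each arc $(l_{h-1},l_h)$ is old and its label does not contain $o$, and
- $p(l_h)=x_{l_h}$ for $0<h<s$.

*Claim. An old arc $(i,j)$ with $o\in O_{ij}$ has no $o$-gap.*

By symmetry, assume $i,j\in F$. Take an $o$-gap with $s$ minimal. Then $s\ge2$. No three consecutive points lie in $F$, since by (b) for $w$ we could drop the middle one. The same holds for $F'$. Hence, of the two old arcs meeting at $l_h$ for $0<h<s$, one has its ends in $F$ and the other has its ends in $F'$. In particular $l_h\in F$. So all the points lie in $F$, which is impossible for $s\geq2$. This proves the claim.

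For a new arc $(i,j)$ of length $\ell<k-1$, define

$$O_{ij}=\{\,o\mid o\text{ is in the label of an old arc of length}>\ell,\text{ and }(i,j)\text{ has no }o\text{-gap}\,\}.$$

There are fewer than $k^2$ arcs, and each longer old arc contributes at most $k^{2(k-2-\ell)}$ elements. So the bound in (a) holds.

If $(i+1,i)$ is new, then so is $(i,i+1)$, and we have just defined $O_{i,i+1}$ with at most $N$ elements. By Lemma 4, choose $t_i$ with $t_i\to t$ for all $(t,p)\in O_{i,i+1}$. Let $p_i$ be the complement of $(x_0,\dots,x_{k-1})$, and put $O_{i+1,i}=\{(t_i,p_i)\}$. Then (c) holds at $i$, and (b) is vacuous for $(i+1,i)$. If instead $(i+1,i)$ is old, (c) at $i$ is inherited from $w$ or $w'$.

It remains to check (b) for an arc $(i,j)$ that is old or has length less than $k-1$. Let $o=(t,p)\in O_{ij}$. By the claim or by the definition, $(i,j)$ has no $o$-gap. Moreover, $o$ is in the label of an old arc at least as long as $(i,j)$.

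Suppose that $l$ is interior, $p(l)=x_l$, and $o\notin O_{il}\cup O_{lj}$. Then each of $(i,l)$ and $(l,j)$ has an $o$-gap. For an old arc its two ends form one, and for a new arc this follows from the definition of its label. Concatenating the two gives an $o$-gap of $(i,j)$, a contradiction. We have thus built the required world. ∎

*Proof of Theorem 3.* If $Z$ is a feedback set, Theorem 1 provides the refutations. Otherwise $\Psi$ is a false DQBF over $\mathcal H$ that has no $\mathrm{FR}_Z$ refutation, by Lemmas 3 and 5. ∎

### B.3 Tiling Formulas

A *tile set* is a finite nonempty set $T$ with relations $\mathit{Hor},\mathit{Ver}\subseteq T^2$. A *tiling* is a map $\tau\colon\mathbb Z^2\to T$ such that

$$(\tau(m,n),\tau(m+1,n))\in\mathit{Hor}\quad\text{and}\quad(\tau(m,n),\tau(m,n+1))\in\mathit{Ver}$$

for all $m,n$. By Berger's reduction from the halting problem [3], the tile sets without a tiling form a $\Sigma^0_1$-complete set. By compactness, a tiling exists as soon as such a map exists on $\mathbb N^2$.

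The formula $\Phi_T$ has eight universals: a four-bit vector $a$ and the bits $x_0,x_1,x'_0,x'_1$. Its existentials are

$$p(x_0,x_1),\ p'(x'_0,x'_1)\in\{0,1\}^4,\qquad t_{i,j}(a,x_i,x'_j)\in T\quad(i,j\in\{0,1\}).$$

These six dependency sets form $\mathcal H_0$. Write $b=x_0\oplus x_1$ and $c=x'_0\oplus x'_1$. The matrix expresses

$$(p\ne a\ \land\ p'\neq a)\ \Rightarrow\ \bigwedge_{j}(t_{b,j},t_{1-b,j})\in\mathit{Hor}\ \land\ \bigwedge_i(t_{i,c},t_{i,1-c})\in\mathit{Ver},$$

with one clause for each falsifying assignment. There are $O(|T|^4)$ clauses.

**Lemma 6.** *$\Phi_T$ has a fork model if and only if $T$ has a tiling.*

*Proof.* **From a tiling to a model.** Let $\tau$ be a tiling. As labels we take the universals, $p$ and $p'$, and four integers: $e_i$ with dependencies $a,x_i$, and $e'_j$ with dependencies $a,x'_j$, for $i,j\in\{0,1\}$. The worlds are all valuations with

$$p\ne a\Rightarrow e_{1-b}=e_b+1\qquad\text{and}\qquad p'\ne a\Rightarrow e'_{1-c}=e'_c+1.$$

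Put $t_{i,j}=\tau(e_i,e'_j)$. This has the required invariance, and every world satisfies the matrix.

For amalgamation, assign the universals by $\alpha$ and copy the labels whose dependency sets lie in $D$ or in $D'$. Consider the first condition.

- If $p$ has not been copied, set $p=a$ and fill in any missing $e_i$ arbitrarily.
- If $p$ has been copied but some $e_i$ has not, choose the missing integers so that $e_{1-b}=e_b+1$.
- If all three have been copied, two of their dependency sets lie in the same set, say $D$. Any two of them together contain $a$, $x_0$ and $x_1$. So everything in the condition has the same value as in $w$, and the condition holds.

The second condition involves different non-universal labels and is treated in the same way.

**From a model to a tiling.** By flipping, we find a world $r_0$ in which all universals are $0$. The square property for $x_0$ and $x_1$ gives a sequence $r_0,r_1,r_2,\dots$ of period four in which $r_{m+1}$ is an $x_{m\bmod2}$-flip of $r_m$. In $r_m$ we have $b=m\bmod 2$. In the same way, $x'_0$ and $x'_1$ give a sequence $r'_n$ of period four with $r'_0=r_0$.

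There are at most eight values among all $p(r_m)$ and $p'(r'_n)$. Choose $a^*\in\{0,1\}^4$ different from all of them. By flipping bits of $a$ in $r_0$, obtain a world $w_{0,0}$ with $a=a^*$.

We extend it to a row of worlds with $w_{m,0}\equiv_{\{x_0,x_1\}}r_m$. Given $w_{m,0}$, let $i=m\bmod2$. Then $w_{m,0}\equiv_{\{x_{1-i}\}}r_{m+1}$. Let $w_{m+1,0}$ be an amalgam of $w_{m,0}$ on $\mathcal X\setminus\{x_i\}$ and $r_{m+1}$ on $\{x_0,x_1\}$. It is an $x_i$-flip of $w_{m,0}$. Build a column $w_{0,n}$ from the worlds $r'_n$ in the same way.

The square property now fills the quadrant, by induction on $m+n$, so that $w_{m+1,n}$ is an $x_{m\bmod2}$-flip of $w_{m,n}$ and $w_{m,n+1}$ is an $x'_{n\bmod2}$-flip of $w_{m,n}$. Vertical steps preserve $p$ and $b$, horizontal steps preserve $p'$ and $c$, and all steps preserve $a$. Hence in $w_{m,n}$ we have

$$p\ne a,\qquad p'\ne a,\qquad b=m\bmod2,\qquad c=n\bmod2.$$

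With these $b$ and $c$, define $\tau(m,n)=t_{b,c}(w_{m,n})$. Since $t_{1-b,c}$ does not depend on $x_b$,

$$\tau(m+1,n)=t_{1-b,c}(w_{m+1,n})=t_{1-b,c}(w_{m,n}).$$

The matrix at $w_{m,n}$ thus gives $(\tau(m,n),\tau(m+1,n))\in\mathit{Hor}$. The vertical condition follows symmetrically. ∎

### B.4 Proof Size

The *expansion* of a DQBF has a propositional variable $y^\sigma$ for each existential $y$ and each assignment $\sigma$ of $\mathit{dep}(y)$. For each clause $C$ and each assignment $\alpha$ of $\mathcal X$ that falsifies the universal literals of $C$, it contains the clause

$$C^\alpha=\{\,l^{\alpha|_{\mathit{dep}(l)}}\mid l\in C\text{ existential}\,\}.$$

The expansion is satisfiable exactly when the DQBF is true.

**Lemma 7.** *A resolution refutation of the expansion of $\Phi$ of length $s$ yields a Strong Fork Resolution refutation of $\Phi$ of size polynomial in $s$ and $|\Phi|$.*

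*Proof.* Consider an axiom $C^\alpha$ used in the refutation. Let $l_1,\dots,l_q$ be the existential literals of $C$, and let $G$ be the clause over all of $\mathcal X$ that $\alpha$ falsifies. Split off $l_1,\dots,l_q$ in turn with guard $G$. This gives

$$G\lor z_1\lor\dots\lor z_q\qquad\text{and}\qquad G\lor l_h\lor\bar z_h\quad(1\le h\le q),$$

where $\mathit{dep}(z_h)=\emptyset$. Call $z_h$ a *name* of the literal $l_h^{\alpha|_{\mathit{dep}(l_h)}}$.

The first clause reduces to $z_1\lor\dots\lor z_q$. In the others, reduction restricts $G$ to $\mathit{dep}(l_h)$. If $z$ and $z'$ name complementary literals, their restricted guards coincide, so resolution and reduction give $\bar z\lor\bar z'$.

For a clause $A$ over the variables of the expansion, let $[A]$ be the disjunction of all names of its literals. We derive a subclause of $[A]$ for every line $A$ of the refutation. We have done so for the axioms.

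Consider a step with premises $A\lor L$ and $B\lor\bar L$, and let $A'$ and $B'$ be the subclauses already derived for them. If $B'$ contains no name of $\bar L$, it serves for the resolvent. Otherwise, for each name $z$ of $L$ in $A'$, resolve $B'$ with the clauses $\bar z\lor\bar z'$, where $z'$ ranges over the names of $\bar L$ in $B'$. This gives a subclause of $[B]\lor\bar z$ that contains $\bar z$. Resolving these clauses with $A'$ gives a subclause of $[A\lor B]$. There are at most $s|\Phi|$ names, so the total size is polynomial. ∎

*Proof of Theorem 4.* By Theorem 2 and Lemma 6, Fork Resolution refutes $\Phi_T$ if and only if $T$ has no tiling. Refutations can be enumerated, so refutability is $\Sigma^0_1$-complete. Truth is decidable and true formulas have no refutation. A decision procedure for false formulas would therefore give one for all formulas. This proves the first part.

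For the second part, take the formulas $\Phi_T$ for which $T$ has no tiling. They are refutable and hence false. Their expansions have $O(1+\log|T|)$ variables, so they have resolution refutations of polynomial length. Lemma 7 turns these into polynomial-size Strong Fork Resolution refutations. If a computable function bounded the size of their shortest Fork Resolution refutations, exhaustive search up to that bound would decide whether $T$ has a tiling, contradicting [3]. ∎
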